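# The Incremental Model Quasi-Polynomially Simulates All Item-wise Formulations of Piecewise Linear Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares mixed integer formulations of the nonconvex piecewise linear knapsack problem by the sizes of their smallest branch-and-bound trees. The standard formulations have equivalent LP relaxations, and we ask whether one of them can nevertheless be exponentially better than another. A formulation is called item-wise if it models, and branches on, each item separately. Suppose that an instance has one demand constraint, $L$ pieces and $m$ distinct slopes, and that some item-wise formulation has a tree with $S$ leaves. The following results are proved: (1) the incremental model has a tree with $(LS)^{O(\log(m+2))}$ leaves; (2) a new formulation of linear size, with the same LP bound, has a tree with at most $128L^8S^4$ leaves; (3) the multiple choice model can be exponentially worse than the incremental model, and with one more variable per item its worst-case loss is an exponent $\Theta(\log k)$, where $k$ is the largest number of pieces of an item; and (4) with many demand constraints, the incremental model can be exponentially worse than the multiple choice model. The upper bounds concern the existence of small trees, and not the time needed to find them.

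## Keywords

Piecewise linear knapsack problems, mixed integer formulations, incremental model, multiple choice model, branch-and-bound, convex envelopes.

## Acronyms

| | |
|---|---|
| PLKP | Piecewise Linear Knapsack Problem |
| IM | Incremental Model |
| MCM | Multiple Choice Model |
| CCM | Convex Combination Model |
| PCKM | Precedence Constrained Knapsack Model |
| MCKM | Multiple Choice Knapsack Model |
| SFM | Single Fractional Model |

## 1 Introduction

In the nonconvex piecewise linear knapsack problem (PLKP), a buyer meets a demand at least cost from suppliers whose prices are piecewise linear in the quantity. Kameshwaran and Narahari [9] introduced it for volume discount procurement auctions and compared five mixed integer formulations: the textbook models IM, MCM and CCM, and two knapsack models, PCKM and MCKM. All five give the same LP bound [2, 9]. Yet the solution times differed considerably, and MCKM was the fastest on 21 of the 24 problem types.

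Such differences may come from the solver, or they may be forced by the formulation. We therefore ask the following question. *If the branching decisions are made in the best possible way, how much can be lost by choosing the wrong formulation of a PLKP?*

### 1.1 Formulations and Branching

Formulations of piecewise linear functions are surveyed in [13]. The closest work to ours concerns their branching behavior. Yıldız and Vielma [14] studied the unbalanced trees produced by using one binary variable per alternative, and generalized the incremental model as a remedy. Huchette and Vielma [6] compared formulations experimentally and by the effect of a single branching on the relaxation.

For general integer variables, Owen and Mehrotra [11] showed that binarization can enlarge trees. Dash, Günlük and Hildebrand [3] showed that it can also shrink them. They further proved that the analogues of the incremental and multiple choice models have equally strong split closures. In constraint satisfaction, branching schemes are known to differ exponentially [7].

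Dey, Dubey, Molinaro and Shah [4] used the smallest tree as a benchmark. They also showed that every binary program has an extended formulation, possibly of exponential size, with a tree of linear size. Hence a comparison of formulations needs some restriction, and ours is that the items are treated separately.

We know of no earlier result that bounds, on every instance, the smallest tree of one piecewise linear formulation by that of all item-wise formulations. Theorem 6 shows that such a bound fails for the incremental model when there are many constraints.

### 1.2 Contributions and Outline

Section 2 defines a number $\chi$ that is a lower bound on the tree size of every item-wise formulation, including spatial branch-and-bound with convex envelopes.

- Section 3 contains the main tool. Each pair of leaves of a proof of optimality determines a point in the space of quantities. When quantities are restricted to break points, every node that cannot be pruned lies close to one of these points. This gives a tree of polynomial size in $L$ and $\chi$ that only splits quantity ranges.
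- Section 4 proves that, for one demand constraint, PCKM and IM have trees with at most $(L^7\chi^4)^{\lceil\log_2(m+2)\rceil}$ leaves. This is quasi-polynomial in general, and polynomial if the number $m$ of distinct slopes is bounded. The test suite of [9] has $m\le13$.
- Section 5 gives a formulation whose smallest tree has between $\chi$ and $128L^8\chi^4$ leaves, for every $m$.
- Section 6 shows that MCKM has no such guarantee, and determines what remains after the natural repair. It also treats many demand constraints. Section 7 concludes the paper.

## 2 The Problem and its Branch-and-Bound Trees

An instance has $N$ items and a demand $B$. Item $j$ has a minimum quantity $a_j\ge0$ with cost $n_j^0$, followed by $l_j\ge0$ linear segments. Segment $s$ has length $\delta_j^s>0$, slope $\beta_j^s>0$ and fixed cost $n_j^s$.

In the (quantity, cost) plane, the item consists of $l_j+2$ *pieces*. From left to right, these are the *null* point $(0,0)$, the point $(a_j,n_j^0)$, and the $l_j$ closed segments. Segment $s$ starts at the right end of the previous piece, raised by $n_j^s$. The two points and the ends of the segments are the $2l_j+2$ *corners* of the item. Pieces or corners that coincide are counted separately.

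A *selection* $p=(p_j)$ takes a point of some piece of each item. We write $q(\cdot)$ and $c(\cdot)$ for the quantity and cost of a point, and for their totals over a selection. The problem, assumed feasible, is

$$\text{(PLKP)}:\qquad Z^*=\min\{c(p):\ q(p)\ge B\}.$$

| | |
|---|---|
| $L$ | Total number of pieces, $\sum_j(l_j+2)$ |
| $k$ | Largest number of pieces of an item |
| $m$ | Number of distinct slopes $\beta_j^s$ |
| $T(F)$ | Fewest leaves in a branch-and-bound tree for formulation $F$ |
| $\chi$ | Smallest size of a certificate (Definition 2) |

Table 1: Notation

A *node* is a product $D=\prod_jD_j$, where $D_j$ is a set of pieces or corners of item $j$. Its *bound* is the minimum of $c(p)$ subject to $q(p)\ge B$ and $p_j\in\operatorname{conv}D_j$, and is $\infty$ if there is no such $p$. The node is *closed* if its bound is at least $Z^*$, and *open* otherwise. By LP duality, a nonempty node is closed if and only if, for some $\lambda\ge0$,

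$$h_D(\lambda):=\lambda B+\sum_j\min_{p_j\in D_j}\big(c(p_j)-\lambda q(p_j)\big)\ \ge\ Z^*. \tag{1}$$

### 2.1 Mixed Integer Formulations

PCKM has binary variables $d_j^s$ and continuous variables $x_j^s$ with

$$1\ge d_j^0\ge d_j^1\ge x_j^1\ge d_j^2\ge x_j^2\ge\dots\ge d_j^{l_j}\ge x_j^{l_j}\ge0. \tag{2}$$

The quantity of item $j$ is $a_jd_j^0+\sum_{s\ge1}\delta_j^sx_j^s$, and its cost is $n_j^0d_j^0+\sum_{s\ge1}(n_j^sd_j^s+\beta_j^s\delta_j^sx_j^s)$.

MCKM has a binary variable $v_j^s$ for each non-null piece, with $\sum_sv_j^s\le1$. A continuous variable $0\le y_j^s\le v_j^s$ gives the position within segment $s$.

A *tree* for a formulation branches on its binary variables until the LP relaxation at every leaf is infeasible or has value at least $Z^*$. Any binary variable may be chosen, whether fractional or not. No cuts or preprocessing are used. The *size* of a tree is its number of leaves.

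**Proposition 1** *In each of the five formulations of [9], a subproblem corresponds to a node, and its LP value is the bound of that node.*

1. *In PCKM and IM, $D_j$ is a run of consecutive pieces. A branching splits it between any two of them.*
2. *In MCKM, MCM and CCM, a branching chooses a non-null piece. One child keeps only this piece and the other deletes it.*

*Hence $T(\mathrm{IM})=T(\mathrm{PCKM})$ and $T(\mathrm{MCM})=T(\mathrm{CCM})=T(\mathrm{MCKM})$.*

**Proof:** See Appendix.

### 2.2 Item-wise Formulations and Certificates

**Definition 1 (Item-wise formulation)** *A formulation is item-wise if each item $j$ has its own vector of variables, ranging over an arbitrary set $F_j$, and the following hold.*

1. *The quantity and cost of item $j$ are linear in its variables, and only the demand constraint links the items.*
2. *Every corner of item $j$ is represented by an element of $F_j$ with the same quantity and no greater cost.*
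3. *A branching replaces the current set of one item by subsets that cover it. Nodes are bounded by convex relaxations.*

There is no limit on the number of variables. The definition includes the five models above and, where they apply, the logarithmic, zig-zag and SOS2 models [6, 13]. It allows all cuts that are valid for a single item. It also includes spatial branch-and-bound [5], which may branch inside a segment.

**Definition 2 (Certificate)** *A certificate is a family of closed nodes $P=\prod_jP_j$, with each $P_j$ a nonempty set of corners, such that every selection of corners lies in some member. The smallest number of members is denoted by $\chi$.*

**Proposition 2** *Every tree for an item-wise formulation has at least $\chi$ leaves.*

**Proof:** Fix a representative of each corner. For a leaf $\prod_jF_j'$, let $P_j$ consist of the corners whose representatives lie in $F_j'$. These products cover all selections of corners. A convex combination of corners of $P$ lifts to a point of the relaxation at the leaf, with the same quantity and no greater cost. Hence $P$ is closed. ■

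## 3 A Splitting Algorithm for Indivisible Quantities

We first consider nodes in which at most one item is divisible. In a *corner node*, each $D_j$ is a nonempty list of corners, except that for one item $D_j$ may be a single whole segment. The items with lists are called *listed*.

Let $I_j(D)$ be the smallest interval containing the quantities in $D_j$. Let $W(D)$ be the greatest length of $I_j(D)$ over the listed items, or zero if there are none. A *threshold split* divides the list of one item into the corners with $q\le t$ and those with $q>t$.

### 3.1 Centers of a Certificate

Fix a certificate with $\chi$ members. For each member $P$, choose $\lambda_P\ge0$ satisfying (1), and put $\mu_j^P=\min_{p_j\in P_j}(c(p_j)-\lambda_Pq(p_j))$. Thus

$$\lambda_PB+\sum_j\mu_j^P\ge Z^*. \tag{3}$$

The line $c=\mu_j^P+\lambda_Pq$ supports $P_j$ from below. For two members with $\lambda_P>\lambda_{P'}$, the two lines of item $j$ cross at the quantity

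$$\gamma_j=\frac{\mu_j^{P'}-\mu_j^P}{\lambda_P-\lambda_{P'}}.$$

We call $\gamma=(\gamma_j)$ the *center* of the pair. Let $\Gamma$ be the set of centers, so that $|\Gamma|\le\chi^2/2$. Define

$$\operatorname{dist}(\gamma,D)=\sum_j\operatorname{dist}(\gamma_j,I_j(D)).$$

**Proposition 3** *If $D$ is an open corner node, then $W(D)>0$ and $\operatorname{dist}(\gamma,D)<W(D)$ for some $\gamma\in\Gamma$.*

**Proof:** Write the bound of $D$ as an LP over a product of simplices, with one simplex per item and one vertex per corner. Take an optimal vertex of this LP, with value $\zeta<Z^*$. It is not a selection, since every selection that meets the demand costs at least $Z^*$.

It therefore lies in the interior of an edge of the product that crosses the hyperplane $q=B$. The ends $p^-,p^+$ of this edge are selections of corners that differ in one item, and

$$q(p^-)<B<q(p^+).$$

That item is listed, since otherwise the whole edge would consist of selections. Hence $w=q(p^+)-q(p^-)$ satisfies $0<w\le W(D)$. With $\lambda_0=(c(p^+)-c(p^-))/w$, we have $c(p^\pm)=\zeta+\lambda_0(q(p^\pm)-B)$.

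Let $P^\pm$ be members of the certificate containing $p^\pm$, with multipliers $\lambda^\pm$ and intercepts $\mu_j^\pm$. Define the slacks

$$\varepsilon_j^\pm=c(p_j^\pm)-\lambda^\pm q(p_j^\pm)-\mu_j^\pm\ \ge\ 0.$$

By (3) and $\zeta<Z^*$,

$$0\le\sum_j\varepsilon_j^\pm\le c(p^\pm)-\lambda^\pm\big(q(p^\pm)-B\big)-Z^*<(\lambda_0-\lambda^\pm)\big(q(p^\pm)-B\big).$$

It follows that $\lambda^+<\lambda_0<\lambda^-$. Adding the two inequalities gives

$$\sum_j(\varepsilon_j^++\varepsilon_j^-)<(\lambda^--\lambda^+)\,w. \tag{4}$$

Let $\gamma$ be the center of $P^-$ and $P^+$. For every item $j$ we have $c(p_j^+)-c(p_j^-)=\lambda_0(q(p_j^+)-q(p_j^-))$. Therefore

$$\frac{\varepsilon_j^+-\varepsilon_j^-}{\lambda^--\lambda^+}=\bar q_j-\gamma_j,\qquad\text{where}\quad\bar q_j=\frac{(\lambda_0-\lambda^+)\,q(p_j^+)+(\lambda^--\lambda_0)\,q(p_j^-)}{\lambda^--\lambda^+}.$$

The number $\bar q_j$ is a convex combination of two quantities in $D_j$, so it lies in $I_j(D)$. By (4), $\sum_j|\bar q_j-\gamma_j|<w\le W(D)$. ■

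### 3.2 Choosing the Threshold

It remains to split ranges so that few nodes stay close to the centers. A threshold near a center leaves both children close to it, so it must be chosen with care. The next proposition does this by a region growing argument in the manner of [10, 12].

**Proposition 4** *Let $A>0$, and let $\xi$ be a random variable with finitely many values in $[0,1]$. Put*

$$f_L(t)=\mathbb E\,e^{-A(\xi-t)^+},\qquad f_R(t)=\mathbb E\,e^{-A(t-\xi)^+}.$$

*Then $f_L(t)^2+f_R(t)^2\le1+e^{-A/3}$ for some $t\in(0,1)$.*

**Proof:** See Appendix.

Let $n\ge2$ be an upper bound on the number of listed corners at the start, and let $A=3\ln n$. For an open corner node, define

$$\Phi(D)=\sum_{\gamma\in\Gamma}\exp\big(-A\operatorname{dist}(\gamma,D)/W(D)\big).$$

For a closed node, let $\Phi(D)=0$.

**Algorithm 1** `SPLIT`$(D)$: *A tree of threshold splits for a corner node.*

1. If $D$ is closed, stop.
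2. Choose a listed item $j$ with $I_j(D)=[\alpha,\alpha+W]$, where $W=W(D)$.
3. Give each $\gamma\in\Gamma$ a probability proportional to its term in $\Phi(D)$. Let $\xi$ be the point of $[0,1]$ nearest to $(\gamma_j-\alpha)/W$. Choose $t$ by Proposition 4.
4. Split item $j$ at the quantity $\alpha+tW$, and apply `SPLIT` to both children.

**Theorem 1** *On a corner node with at most $n$ listed corners, where $n\ge2$, Algorithm 1 produces a tree with at most $n^7\chi^4$ leaves, all of them closed.*

**Proof:** Let $D'$ and $D''$ be the left and right children of an open node $D$. Since $I_j(D')\subseteq[\alpha,\alpha+tW]$,

$$\operatorname{dist}(\gamma,D')\ge\operatorname{dist}(\gamma,D)+W(\xi-t)^+.$$

As $W(D')\le W$, this gives $\Phi(D')\le f_L(t)\,\Phi(D)$. In the same way, $\Phi(D'')\le f_R(t)\,\Phi(D)$. Hence

$$\Phi(D')^2+\Phi(D'')^2\le(1+1/n)\,\Phi(D)^2.$$

Since $0<t<1$, each child is nonempty and has fewer corners than its parent. So every open node has depth less than $n$. At each such depth, the sum of $\Phi^2$ is at most $(1+1/n)^n|\Gamma|^2\le(e/4)\chi^4$.

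By Proposition 3, every open node has $\Phi>e^{-A}=n^{-3}$. There are therefore at most $(e/4)n^6\chi^4$ open nodes at each depth. The number of leaves is at most $(e/4)n^7\chi^4+1\le n^7\chi^4$. ■

## 4 Trees for the Incremental Model

Theorem 1 does not apply directly to PCKM, which cannot separate the two ends of a segment. However, for a given multiplier $\lambda$, only one end of each segment matters in (1). We therefore replace each piece by one corner, and search for the right replacement by bisection on the multiplier.

Let $\sigma_1<\dots<\sigma_m$ be the distinct slopes, and put $\sigma_0=0$ and $\sigma_{m+1}=\infty$. For a PCKM node $D$ and $0\le r\le m$, form a corner node $D^r$ as follows. Each segment is replaced by its right end if its slope is at most $\sigma_r$, and by its left end otherwise. The point pieces are kept.

The node $D^r$ has at most $L$ corners, and their quantities are nondecreasing in the order of the pieces. Hence every threshold split of $D^r$ is induced by a PCKM branching on $D$.

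For $\sigma_r\le\lambda\le\sigma_{r+1}$, the chosen corner minimizes $c-\lambda q$ on its piece. Consequently,

$$h_D(\lambda)=h_{D^r}(\lambda)\qquad(\sigma_r\le\lambda\le\sigma_{r+1}). \tag{5}$$

Call the index $r$ *low* for $D$ if $h_{D^r}(\lambda)\ge Z^*$ for some $\lambda>\sigma_{r+1}$. Call it *high* if this holds for some $\lambda\in[0,\sigma_r)$. Both properties pass to subnodes. The index $m$ is never low, and $0$ is never high. By (1) and (5), if $D^r$ is closed and $D$ is open, then $r$ is low or high.

**Proposition 5** *If $r-1$ is low and $r$ is high for $D$, then $D$ is closed.*

**Proof:** Suppose that $h:=h_D(\sigma_r)<Z^*$. For each item, choose a piece of $D_j$ on which $c-\sigma_rq$ attains its minimum. Let $p^-$ and $p^+$ be the corners that replace these pieces in $D^{r-1}$ and $D^r$. Both minimize $c-\sigma_rq$ on the chosen pieces. So every point $p$ of the line segment from $p^-$ to $p^+$ is a selection with

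$$c(p)-\sigma_r\big(q(p)-B\big)=h<Z^*.$$

Since $r-1$ is low, $c(p^-)-\lambda(q(p^-)-B)\ge Z^*$ for some $\lambda>\sigma_r$. This forces $q(p^-)<B$. Since $r$ is high, the same argument gives $q(p^+)>B$.

Some selection between $p^-$ and $p^+$ therefore has quantity exactly $B$, and its cost is $h<Z^*$. This contradicts the definition of $Z^*$. ■

**Algorithm 2** `SEARCH`$(D,r_1,r_2)$: *A tree for PCKM, called first on the root with $r_1=-1$ and $r_2=m+1$.*

1. If $D$ is closed, stop.
2. Let $r=\lfloor(r_1+r_2)/2\rfloor$. Run `SPLIT`$(D^r)$ with $n=L$, and perform the corresponding branchings on $D$.
3. For each resulting open leaf $D'$, call `SEARCH`$(D',r,r_2)$ if $r$ is low for $D'$, and `SEARCH`$(D',r_1,r)$ otherwise.

**Theorem 2** *For every PLKP instance,*

$$T(\mathrm{IM})=T(\mathrm{PCKM})\le\big(L^7\chi^4\big)^{\lceil\log_2(m+2)\rceil}.$$

**Proof:** In every call, $r_1$ is either $-1$ or low, and $r_2$ is either $m+1$ or high.

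Suppose that $r_2=r_1+1$. Then $r_1\ne-1$, because $0$ is never high, and $r_2\ne m+1$, because $m$ is never low. So $D$ is closed by Proposition 5. Hence Step 2 is reached only when $r_2-r_1\ge2$, and then $0\le r\le m$.

The difference $r_2-r_1$ starts at $m+2$, and each nested call reduces it to at most half, rounded up. Thus Step 2 is executed at most $\lceil\log_2(m+2)\rceil$ times along any path. By Theorem 1, each execution replaces a leaf by at most $L^7\chi^4$ leaves. ■

In particular, if some item-wise formulation has trees of polynomial size on a family of instances, then the incremental model has trees of size $L^{O(\log L)}$ on that family.

## 5 A Formulation with Polynomial Overhead

Once the pieces are chosen, the PLKP is a continuous knapsack problem. So some optimal selection has at most one item away from a corner. This property is used for dynamic programming in [9, Proposition 3]. Writing it into the formulation removes the need for bisection.

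The *single fractional model* (SFM) is PCKM together with binary variables $z_j^s$ and $\omega_j^s$, for $1\le s\le l_j$, and the constraints

$$z_j^s\le x_j^s\le z_j^s+\omega_j^s,\qquad\omega_j^s\le d_j^s-d_j^{s+1},\qquad\sum_{j,s}\omega_j^s\le1.$$

Here $d_j^{l_j+1}=0$. The variable $\omega_j^s$ marks the one segment that may be used fractionally. SFM has $O(L)$ variables and constraints, and its optimal value is $Z^*$. Its LP bound equals that of PCKM, since one may take $z=x$ and $\omega=0$.

**Theorem 3** *For every PLKP instance, $\chi\le T(\mathrm{SFM})\le128\,L^8\chi^4$.*

**Proof:** Setting $\omega=0$ leaves an item-wise formulation, and every tree for SFM restricts to a tree for it. Proposition 2 gives the lower bound.

For the upper bound, branch on the variables $\omega_j^s$ one after another, always continuing in the child with value $0$. This gives at most $L$ subproblems. In one of them $\omega=0$. In each of the others, a single $\omega_j^s$ equals $1$, which confines item $j$ to segment $s$ and forces the rest of $\omega$ to zero.

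For every unconfined item, $x=z$ holds in the LP relaxation. Each variable of its chain (2) is thus equal to a variable on which we may branch. The vertices of the chain correspond, in order, to the corners of the item, so every threshold split is available.

Each subproblem is therefore a corner node with at most $2L$ listed corners. By Theorem 1, it has a tree with at most $(2L)^7\chi^4$ leaves. ■

## 6 Separations between the Formulations

The lower bounds in this section count solutions that no leaf can contain together, following Jeroslow [8]. Theorem 5 uses a random path in the manner of the Prover–Delayer game of [1].

### 6.1 The Multiple Choice Model

MCKM has no variable for the null piece. It cannot require that a supplier be used without also choosing one of that supplier's pieces.

**Theorem 4** *For all $N\ge2$ and $l\ge1$, there is an instance with $N$ identical items, each with $l$ segments of decreasing slope, such that $T(\mathrm{PCKM})\le N+1$ and $T(\mathrm{MCKM})\ge(l+1)^N$.*

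**Proof:** Let $a=3Nl$ and $n^0=la$. For $1\le s\le l$, let $\delta^s=1$, $\beta^s=l+1-s$ and $n^s=0$. The demand is $B=(N-1)(a+l)+1$. All the items are needed and $Na\ge B$, so $Z^*=Nla$.

In PCKM, branch on $d_1^0,\dots,d_N^0$ in turn. Each child with value $0$ is infeasible, and the last remaining node has bound $Nla$.

In a tree for MCKM, choose a non-null piece for each item and follow this choice to a leaf. Suppose that no variable of some item $j$ is fixed to $1$ on the way. Then $D_j$ still contains the null piece.

Put the other items at the left ends of their chosen pieces. Give item $j$ the fraction $\theta=((N-1)l+1)/a$ of the left end of its chosen piece. The total quantity is at least $(N-1+\theta)a=B$. Since $\theta(a+l)\le2Nl$, the cost is at most

$$(N-1+\theta)\,l(a+l)\le l\big((N-1)a+(N-1)l+2Nl\big)<Nla.$$

So the leaf is open, which is a contradiction. Hence every item is fixed at the leaf, and the $(l+1)^N$ choices reach distinct leaves. ■

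Let $\mathrm{MCKM}^+$ be MCKM with an additional binary variable for each null piece, so that the binary variables of an item sum to one. This removes the exponential gap, but a smaller one remains.

**Theorem 5** *For every PLKP instance, $T(\mathrm{MCKM}^+)\le T(\mathrm{PCKM})^{\log_2k}$. Conversely, for odd $N\ge3$ and integer $g>6N$, there is an instance with continuous concave costs and $k=6Ng+2$ such that*

$$T(\mathrm{PCKM})\le2^N,\qquad T(\mathrm{MCKM}^+)\ge g^{N/2}\ge\big(2^N\big)^{(\log_2k)/4}.$$

**Proof:** See Appendix.

Taking $g=2^N$ gives instances with $T(\mathrm{PCKM})\le L$ and $T(\mathrm{MCKM}^+)=L^{\Omega(\log L)}$. When $k$ and $m$ are both bounded, Theorems 2, 3 and 5 show that the smallest trees of IM, PCKM, $\mathrm{MCKM}^+$ and SFM all lie between $\chi$ and a polynomial in $L$ and $\chi$.

### 6.2 Several Goods

Suppose now that several goods are procured, each with its own suppliers and its own demand constraint, and that the total cost is minimized. The formulations and trees are defined as before. Theorem 2 then fails.

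**Theorem 6** *For every $G\ge1$, there is an instance with $G$ goods and two items per good, each with at most three pieces, such that $T(\mathrm{MCKM})\le2G+1$ and $T(\mathrm{PCKM})\ge2^G$.*

**Proof:** Each good has demand $2$ and two items, $U$ and $V$. The pieces of $U$ are $(0,0)$, $(1,1)$, and the segment from $(1,3)$ to $(2,4)$. The pieces of $V$ are $(0,0)$ and $(2,4)$. The costs of good $i$ are multiplied by $2^{G-i}$.

Before scaling, each good has optimal cost $4$, attained by buying both units from $U$ or both from $V$. Its LP bound is $3$, attained by the point $(1,1)$ and half of $V$. If the piece $(1,1)$ is deleted, all remaining points satisfy $c\ge2q$, and the bound becomes $4$.

In MCKM, branch on the piece $(1,1)$ of goods $1,\dots,G$ in turn, continuing in the child that deletes it. In the child that keeps it for good $i$, branch on $V$. One outcome is infeasible. The other has bound at least

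$$Z^*+2^{G-i}-\sum_{i'>i}2^{G-i'}>Z^*.$$

The last remaining node has bound $Z^*$. This tree has $2G+1$ leaves.

In PCKM, suppose that a leaf contains two of the $2^G$ optimal selections, and that they differ in good $i$. For that good, the leaf contains both pieces of $V$ and the first and last pieces of $U$. It therefore also contains $(1,1)$. Its bound is at most $Z^*-2^{G-i}$, which is a contradiction. ■

## 7 Conclusions

This paper compared formulations of the PLKP by their smallest branch-and-bound trees. With one demand constraint, the incremental model is within a quasi-polynomial of every item-wise formulation, and the single fractional model is within a fixed polynomial. The multiple choice model can be exponentially worse than both. With many demand constraints, it can instead be exponentially better than the incremental model.

These results are consistent with the timings in [9], which also reflect the branching rule, cuts and preprocessing of a particular solver. For example, MCM and MCKM have smallest trees of equal size, although their reported times differ considerably.

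Two questions remain open. First, we do not know whether the factor $\log(m+2)$ in the exponent of Theorem 2 is necessary. Second, Algorithms 1 and 2 take $Z^*$ and a certificate as input, so they are constructions and not solution methods. It would be useful to test whether SFM gives smaller trees under practical branching rules.

## References

[1] O. Beyersdorff, N. Galesi, and M. Lauria. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games. *Information Processing Letters*, 110:1074–1077, 2010.

[2] K. L. Croxton, B. Gendron, and T. L. Magnanti. A comparison of mixed-integer programming models for nonconvex piecewise linear cost minimization problems. *Management Science*, 49:1268–1273, 2003.

[3] S. Dash, O. Günlük, and R. Hildebrand. Binary extended formulations. arXiv:1801.01208, 2018.

[4] S. S. Dey, Y. Dubey, M. Molinaro, and P. Shah. A theoretical and computational analysis of full strong-branching. arXiv:2110.10754, 2021.

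[5] J. E. Falk and R. M. Soland. An algorithm for separable nonconvex programming problems. *Management Science*, 15:550–569, 1969.

[6] J. Huchette and J. P. Vielma. Nonconvex piecewise linear functions: Advanced formulations and simple modeling tools. arXiv:1708.00050, 2017.

[7] J. Hwang and D. G. Mitchell. 2-way vs. d-way branching for CSP. In *Principles and Practice of Constraint Programming*, pages 343–357, 2005.

[8] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

[9] S. Kameshwaran and Y. Narahari. Nonconvex piecewise linear knapsack problems. *European Journal of Operational Research*, 192:56–68, 2009.

[10] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46:787–832, 1999.

[11] J. H. Owen and S. Mehrotra. On the value of binary expansions for general mixed-integer linear programs. *Operations Research*, 50:810–819, 2002.

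[12] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15:281–288, 1995.

[13] J. P. Vielma, S. Ahmed, and G. Nemhauser. Mixed-integer models for nonseparable piecewise-linear optimization: Unifying framework and extensions. *Operations Research*, 58:303–315, 2010.

[14] S. Yıldız and J. P. Vielma. Incremental and encoding formulations for mixed integer programming. *Operations Research Letters*, 41:654–658, 2013.

## Appendix

### Proof of Proposition 1

**Proof:** The chain (2) defines a simplex whose vertices are the 0/1 vectors with an initial run of ones. These vertices map, in order, to the corners of the item. Fixing $d_j^s$ selects the face spanned by the corners before piece $s$, or by the remaining corners.

The relaxed item constraints of MCKM also define a simplex. Its vertices are the origin, the point with $v_j^0=1$, and the points with $v_j^s=1$ and $y_j^s\in\{0,1\}$. These again map to the corners. Fixing $v_j^s$ selects the face spanned by the corners of piece $s$, or by all the other corners. In both models, the image of the face is $\operatorname{conv}D_j$.

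The other three models arise by invertible linear changes of the continuous variables. IM uses $\delta_j^sx_j^s$. MCM uses $b_j^sv_j^s+\delta_j^sy_j^s$, where $b_j^s$ is the quantity at the left end of segment $s$. CCM uses $y_j^s$ and $v_j^s-y_j^s$. The binary variables are unchanged. ■

### Proof of Proposition 4

**Proof:** Replacing $\xi$ by $1-\xi$ and $t$ by $1-t$ exchanges $f_L$ and $f_R$. So we may assume that $f_R(1/2)\le f_L(1/2)$.

Put $u=1-f_L$ and $\psi=u+f_R$. Both $u$ and $f_R$ are nonnegative and nonincreasing, so $0<\psi\le1$ on $[1/2,1]$. Moreover,

$$\psi'=-A(f_R-u).$$

For constant $\xi$, this identity is checked directly on the two sides of $t=\xi$, where the one-sided derivatives agree. The general case follows by averaging.

Suppose that $f_R(t)\le2u(t)$ for some $t\in[1/2,1)$. Since also $f_R\le1-u$, at this point

$$f_L^2+f_R^2\le(1-u)^2+2u(1-u)=1-u^2\le1.$$

Otherwise $f_R-u>\psi/3$ throughout $[1/2,1)$. Then $(\ln\psi)'<-A/3$ there, and $\psi(1)<e^{-A/6}$. By continuity, $f_R(t)\le\psi(t)\le e^{-A/6}$ for some $t\in[1/2,1)$. As $f_L\le1$, this $t$ has the required property. ■

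### Proof of Theorem 5

**Proof:** *The simulation.* Let $\tau=\log_2k\ge1$. We show by induction that if a PCKM node has a tree of size $S$, then every $\mathrm{MCKM}^+$ node contained in it has a tree of size at most $S^\tau$. This is clear for $S=1$.

Let the first branching have subtrees of sizes $S_1\ge S_2$. Branch in turn on the at most $k-1$ pieces on the side of the smaller subtree. Each child that keeps such a piece is contained in that side. The last remaining node is contained in the other side. The total size is at most

$$S_1^\tau+(k-1)S_2^\tau\le(S_1+S_2)^\tau,$$

because $(x+1)^\tau-x^\tau\ge2^\tau-1=k-1$ for $x\ge1$.

*The instance.* Let $K=6Ng$ and $B=NK/2$. Each item has $a=n^0=0$ and $K$ unit segments. Its cost is $2Kq+\rho(q)$, where $\rho$ interpolates $q(K-q)$ at the integers of $[0,K]$. The slopes are positive and decreasing.

Split every item at $K/2$, which gives $2^N$ PCKM nodes. By concavity, the inequality

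$$c\ge2Kq+(K/2)\min(q,K-q)$$

holds on each half of an item. It is linear there, so it also holds on the convex hull of that half.

Consider a point of the relaxation with total quantity $B+\eta$, where $\eta\ge0$. The sum of $\min(q_j,K-q_j)$ is at least the distance from $B+\eta$ to the nearest multiple of $K$. As $N$ is odd, this distance is at least $K/2-\eta$. The cost is therefore at least

$$2KB+2K\eta+(K/2)(K/2-\eta)\ge2KB+K^2/4.$$

This value is attained with $(N-1)/2$ items at $K$, one at $K/2$, and the rest at $0$. Hence $Z^*=2KB+K^2/4$, and all $2^N$ nodes are closed.

*The lower bound.* Call the first $g$ segments of an item *bottom* and the last $g$ *top*. On these segments $\rho\le gK$. Call an item *fixed* once one of its variables is set to $1$. Descend a tree for $\mathrm{MCKM}^+$ at random, as follows.

- If the item of the branching is already fixed, take the child consistent with its piece.
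- Otherwise, if the piece is one of $r$ remaining bottom segments, keep it with probability $1/r$ and delete it with the remaining probability. Treat top segments in the same way.
- In all other cases, delete the piece.

A fixed item then lies on a bottom or a top segment. An unfixed item retains at least one segment of each kind.

Suppose that at most $(N-1)/2$ items are fixed. Putting all unfixed items on bottom segments gives a quantity of at most $(N-1)K/2+Ng<B$. Putting them on top segments gives at least $(N+1)(K-g)/2>B$. A convex combination of these two selections has quantity $B$ and cost at most

$$2KB+NgK=2KB+K^2/6<Z^*.$$

Such a node is open. Hence every leaf that is reached has more than $N/2$ fixed items.

Each fixed item contributes to the probability of the path a factor of at most

$$\Big(1-\frac1g\Big)\Big(1-\frac1{g-1}\Big)\cdots\Big(1-\frac1{r+1}\Big)\frac1r=\frac1g,$$

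where $r$ is the number of segments of the relevant kind that remained when it was fixed. So each leaf is reached with probability at most $g^{-N/2}$, and there are at least $g^{N/2}$ leaves.

Finally, $g>6N$ gives $g^2\ge K+2=k$. Therefore $g^{N/2}\ge k^{N/4}=(2^N)^{(\log_2k)/4}$. ■
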